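# What Does Integration Buy? Sharp Bounds on the Price of Separating Reward Maximization from Population Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

An agency that audits a population must both recover revenue and publish unbiased estimates of misreporting. It can run a random research program beside a targeted enforcement program, or integrate the two into one sampling design. We determine the most that integration can gain. Suppose that the smallest research sample meeting the precision requirements takes a fraction $\epsilon$ of the budget. Drawing that sample and spending the rest greedily earns at least $1-\epsilon/4$ of the reward of any unbiased policy with the same budget and precision, including sequential policies with nonlinear estimators. The bound is sharp for every $\epsilon$. Integration therefore multiplies reward by at most $4/3$, and is never worth more than $12.5\%$ additional audits. For equal residual variances, we also show that the best design with $H$ bins loses a worst-case fraction $(\pi^2/48+o(1))/H^2$ of the optimal reward. We extend the first result to learned models and to biased estimators that tolerate some model error.

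## 1 Introduction

Henderson et al. (2023) introduced *optimize-and-estimate structured bandits* to model audit selection at the Internal Revenue Service (IRS). Each year, a policy audits a batch of returns, collects their adjustments as reward, and estimates the average adjustment in the population. The agency has traditionally given these tasks to separate programs. Henderson et al. proposed combining them. They found that their Adaptive Bin Sampling (ABS) trades reward against variance better than a random sample followed by greedy selection.

This finding combines two possible improvements. One is a better research sample and estimator, which an agency can adopt while keeping its programs apart. The other is integration itself, in which the sample used for estimation is tilted toward profitable audits. We ask how large the second improvement can be. To our knowledge, it has not previously been bounded sharply.

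First, we find the exact worst case. If research needs a share $\epsilon$ of the budget, separation obviously retains $1-\epsilon$ of the optimal reward, a guarantee that vanishes as $\epsilon\to1$. The correct guarantee is $1-\epsilon/4$. It holds in every finite population, with arbitrary heteroskedasticity and any number of published estimates. We also find the exact budget increase that closes the gap.

Second, we determine how quickly bins approach the fully integrated optimum, including the leading constant.

Third, we show that the first result does not depend on exact unbiasedness. With Gaussian rewards, a biased estimator that tolerates model errors of fixed size is worth only $O(\sqrt m)$ further audits, where $m$ is the size of the research sample.

Fourth, we show that the guarantee degrades continuously when the separated system uses a learned model and its competitor knows the truth.

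## 2 Background

**Related Work.** Henderson et al. (2023) compare ABS with $\epsilon$-greedy empirically. Chugg et al. (2023) improve on ABS experimentally with entropy-regularized designs and bound their variance. Neither bounds the distance to the optimal reward–variance frontier. For treatment effects, Owen and Varian (2020) analyze a related trade-off in tie-breaker designs, and Wilder and Welle (2025) learn the optimal frontier. In multi-armed bandits, Erraqabi et al. (2017) and Simchi-Levi and Wang (2023) trade regret against estimation error.

Closest in spirit, Lin, Ham, and Bojinov (2026) show that mixing a separate exploration rule with a regret minimizer attains the oracle's asymptotic rate for a joint objective. We compare the two architectures at identical budget and precision, and obtain the exact finite-sample constant.

Several of our tools are classical. Lemma 1 is the bound of Godambe and Joshi (1965), proved here in the sequential form we need. We use pivotal sampling (Deville and Tillé 1998; Srinivasan 2001) and the difference estimator (Cassel, Särndal, and Wretman 1976). Inequality (3) extends a familiar identity for deviations from Neyman allocation (Cochran 1977). We combine it with the moment bound of Scarf (1958), as proved by Gallego and Moon (1993). This argument resembles the proof by Correa, Schulz, and Stier-Moses (2008) of the $4/3$ bound for selfish routing. Losses of order $H^{-2}$ and randomly shifted grids are standard in quantization (Gray and Neuhoff 1998). Our treatment of bias follows the information-inequality method of Hodges and Lehmann (1951).

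**Institutional Background.** As Henderson et al. describe, the IRS estimates individual misreporting from the stratified random sample of its National Research Program. Operational audits are chosen by risk and do not enter that estimate. Our separated policy idealizes this arrangement.

**Problem Formulation.** Fix a year and condition on the contexts. Auditing arm $a\in\{1,\dots,N\}$ reveals a *record*, consisting of a reward $r_a$ and outcomes $y_{a1},\dots,y_{aJ}$. Records are independent across arms. Write $f_a=\mathbb E r_a$ and assume $f_1\ge\dots\ge f_N\ge0$. Outcome $y_{aj}$ has mean $g_{aj}$ and finite variance $\sigma_{aj}^2$. Every arm has $\sigma_{aj}>0$ for some $j$.

The agency must estimate the totals $Y_j=\sum_a y_{aj}$. For the tax gap, $J=1$ and $y_a$ is $r_a$, possibly weighted. Further outcomes can represent line items or subpopulations.

A *policy* audits distinct arms one at a time, using an independent random seed and the records seen so far. It then reports estimates $\hat Y_j$. It may know the distribution of every record. Independent records from other years can be regarded as part of the seed, so reuse of data across years is allowed. Given an integer budget $K\le N$ and variance targets $V_j$, a policy is *valid* if it makes at most $K$ audits in expectation and, for all $j$,

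$$
\mathbb E[\hat Y_j\mid\text{all records}]=Y_j,\qquad \mathbb E(\hat Y_j-Y_j)^2\le V_j .
$$

Its *inclusion probabilities* are $p_a=\Pr(a\text{ is audited})$.

## 3 Methods

**Integrated Selection.** Define

$$
\mathcal P=\Big\{p\in(0,1]^N:\ \sum_a\sigma_{aj}^2\,(1/p_a-1)\le V_j\ \text{ for all } j\Big\}.
$$

This set is nonempty and compact. Lemmas 1 and 2 in Appendix A show that the greatest expected reward of a valid policy is

$$
R^*(K)=\max\Big\{f\cdot p:\ p\in\mathcal P,\ \textstyle\sum_ap_a\le K\Big\}.\tag{1}
$$

**Separated Selection.** The research program chooses the $q\in\mathcal P$ that minimizes $m=\sum_aq_a$, without regard to reward. For $J=1$ this is Neyman allocation. Valid policies exist exactly when $m\le K$, which we assume. We call $\epsilon=m/K$ the *research share*.

> **Algorithm 1: Separated selection with integer budget $K'\ge m$**
>
> 1. Draw a research sample $S$ with inclusion probabilities $q$ by ordered pivotal sampling (Appendix A).
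> 2. Audit the remaining arms in the order $1,2,\dots$ until $K'$ arms in total, or all arms, have been audited.
> 3. Report $\hat Y_j=\sum_ag_{aj}+\sum_{a\in S}(y_{aj}-g_{aj})/q_a$.

The estimates ignore the greedy audits. They remain unbiased if the $g_{aj}$ are replaced by arbitrary predictions made in advance. For $J=1$ and equal variances, $q$ is uniform and Algorithm 1 is a form of $\epsilon$-greedy.

**Binned Selection.** An *$H$-bin policy* is a valid policy whose inclusion probabilities take at most $H$ values other than $1$. Given its fitted model, ABS has this form: it audits a top group with certainty and samples uniformly within each of $H$ strata.

## 4 Evaluation Protocol

We hold the variance targets fixed and compare expected rewards with $R^*(K)$.

**Separated reward ($R_{\rm sep}$).** $R_{\rm sep}(K')$ is the expected reward of Algorithm 1. This algorithm respects its budget on every run, whereas the benchmark need only do so on average.

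**Binning loss ($\Lambda$).** Let $R_H(K)$ be the best expected reward of an $H$-bin policy. Then $\Lambda(H)$ is the supremum of $1-R_H(K)/R^*(K)$ over all instances with $J=1$, equal variances, and $R^*(K)>0$.

## 5 Results

**Separation loses at most a quarter of the research share.**

**Theorem 1.** *Algorithm 1 is unbiased and meets every variance target. Let $\beta=\frac12(1+\epsilon+\sqrt{1-\epsilon})$, so that $\beta\le9/8$. Then*

$$
R_{\rm sep}(K)\ge\Big(1-\frac\epsilon4\Big)R^*(K)
\qquad\text{and}\qquad
R_{\rm sep}(\lceil\beta K\rceil)\ge R^*(K).
$$

*For every $\epsilon\in(0,1)$, both $1-\epsilon/4$ and $\beta$ are best possible, already for $J=1$ and equal variances. In that case they remain best possible even if the separated system may use any uniform research rate and any unbiased estimator based on the audits of both programs.*

| Research share $\epsilon$ | 0.02 | 0.1 | 0.4 | 0.75 | $\to1$ |
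|---|---|---|---|---|---|
| Largest reward gain from integration | 0.5% | 2.6% | 11.1% | 23.1% | 33.3% |
| Extra budget that always matches it | 0.5% | 2.4% | 8.7% | 12.5% | 0% |

The proof is in Appendix B. Any $p\in\mathcal P$ must overlap heavily with $q$, because falling far below $q_a$ is expensive in variance. As a result, the vector $\max(q,(1-\epsilon/4)p)$ fits within the budget.

Integration can still reduce *variance* by a large factor at equal reward, as an example in Appendix B shows. Theorem 1 limits how much reward such a reduction is worth.

**Bins close the gap at a quadratic rate.**

**Theorem 2.** *For every $H\ge1$ we have $\Lambda(H)\le\pi^2/(4H^2)$. Moreover,*

$$
\lim_{H\to\infty}H^2\Lambda(H)=\frac{\pi^2}{48}.
$$

*The upper bounds use bins that are intervals of expected reward.*

The bounds do not depend on the population size, the budget, or the range of the optimal inclusion probabilities. The proof in Appendix C writes the rescaled expected rewards as $\sin^2\phi_a$. The optimal probabilities below $1$ are then proportional to $\sec\phi_a$, and we bin the angles $\phi_a$.

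**Dropping unbiasedness adds little unless the model is trusted.**

**Theorem 3.** *Let $J=1$ and $V>0$, and let $y_a=r_a$ be Gaussian. Consider a policy that selects its whole batch before seeing any record, makes at most $K$ audits in expectation, and has expected reward $R$. Suppose its estimator, possibly biased, has mean squared error at most $V$ whenever each mean $f_a$ is shifted by at most $\rho\sigma_a$, where $\rho>0$. Then*

$$
R_{\rm sep}\big(K+\lceil4\sqrt m/\rho\rceil\big)\ge(1-\epsilon/4)\,R .
$$

*Algorithm 1 is unbiased under every such shift, with mean squared error at most $(1+2\rho^2)V$.*

Some tolerance to model error must be required. An agency that fully trusted its model could publish $\sum_af_a$ and spend everything greedily.

**The guarantee is stable under learning.**

**Corollary 4.** *Let $J=1$ and $y_a=r_a$. Suppose that predictions $\hat f_a\ge0$ and error scales $\hat\sigma_a$, fixed before the year's audits, satisfy*

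$$
|\hat f_a-f_a|\le\Delta,\qquad \sigma_a^2+2(\hat f_a-f_a)^2\le\hat\sigma_a^2\le(1+\eta)\sigma_a^2 .
$$

*Run Algorithm 1 with $(\hat f,\hat\sigma)$ in place of $(f,\sigma)$ and with budget $K'=\lceil(1+\eta)K\rceil$. It is unbiased, meets the variance target, and has expected reward at least $(1-\epsilon/4)R^*(K)-2K'\Delta$.*

This bound can be summed over years, whichever audits were used for training. Theorem 3 and Corollary 4 are proved in Appendix D.

## 6 Discussion

An agency can bound the value of merging its programs from one number, the share of audits that an efficient research program needs. At a share of 10%, integration adds at most 2.6% to reward. Within our model, any larger gain must come from something that separate programs could also adopt, such as better allocation, estimation, or prediction. This is consistent with the experiments of Henderson et al., whose unbiased $\epsilon$-greedy baseline did not use an optimized research design.

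The results have limits. They assume independent records, equal audit costs, and no behavioral response. Corollary 4 takes model accuracy as given and does not compare the speeds at which the two architectures learn. Theorem 2 assumes equal variances. Its lower bound applies to ABS, but we do not claim that the clustering rule and mixing functions of ABS attain its upper bound.

## Appendix A: Reduction to Inclusion Probabilities

**Lemma 1.** *Every policy has expected reward $f\cdot p$. Every unbiased policy that meets the variance targets has $p\in\mathcal P$.*

*Proof.* Let $I_a$ indicate that $a$ is audited. Until the policy requests $a$ or stops, its run depends only on the seed and the other records. Hence $I_a$ is independent of record $a$, which gives the first claim.

Fix $j$ and drop it from the notation. Put $D=\hat Y-Y$ and $e_a=y_a-g_a$. The variable $(1-I_a)(D+e_a)$ does not depend on record $a$, so

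$$
\mathbb E[D(1-I_a)e_a]=-\sigma_a^2(1-p_a).\tag{2}
$$

Unbiasedness gives $\mathbb E[De_a]=0$. Therefore $\mathbb E[DI_ae_a]=\sigma_a^2(1-p_a)$. Taking $j$ with $\sigma_{aj}>0$ shows that $p_a>0$.

For $a\ne b$, the variable $I_ae_b$ does not depend on record $a$, so $\mathbb E[I_ae_ae_b]=0$. The event that both arms are audited, with $b$ first, also does not depend on record $a$. Splitting according to which arm comes first gives $\mathbb E[I_aI_be_ae_b]=0$.

It follows that $Z=\sum_a(I_a/p_a-1)e_a$ satisfies

$$
\mathbb EZ^2=\sum_a\sigma_a^2(1/p_a-1)=\mathbb E[DZ].
$$

Since $\mathbb E(D-Z)^2\ge0$, this quantity is at most $\mathbb ED^2\le V$. ∎

**Ordered pivotal sampling.** Start from $x\in(0,1]^N$ and process the arms in the order $N,\dots,1$. Whenever two processed coordinates are fractional, move that pair in the direction $\pm(1,-1)$ until it reaches the boundary of $[0,1]^2$. Choose the sign with the probabilities that preserve the mean. Finally, round any remaining fractional coordinate to $0$ or $1$, again preserving its mean. The result is the indicator vector $B$ of the sample.

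**Lemma 2.**

*(a) The sample has inclusion probabilities $x$ and size at most $\lceil\sum_ax_a\rceil$. For fixed predictions $\hat g_a$, the estimator $\sum_a\hat g_a+\sum_aB_a(y_a-\hat g_a)/x_a$ is unbiased. Its mean squared error is at most*

$$
\sum_a\big(\sigma_a^2+2(g_a-\hat g_a)^2\big)(1/x_a-1).
$$

*(b) If $q\le z\le1$ coordinatewise and $\sum_az_a\le K'$, then $R_{\rm sep}(K')\ge f\cdot z$.*

*Proof.* Let $Q_n=\sum_{a>n}x_a$ and $C_n=\sum_{a>n}B_a$. Once the arms $a>n$ have been processed, their coordinates sum to $Q_n$ and at most one is fractional. Thus $C_n\in\{\lfloor Q_n\rfloor,\lceil Q_n\rceil\}$.

(a) The case $n=0$ bounds the size. The rounding process is a martingale, which gives the inclusion probabilities and unbiasedness. Each increment $d$ has at most two nonzero coordinates, so $(v\cdot d)^2\le2\sum_av_a^2d_a^2$ for every vector $v$. Summing expectations over increments gives

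$$
\operatorname{Var}(v\cdot B)\le2\sum_av_a^2x_a(1-x_a).
$$

The mean squared error equals $\sum_a\sigma_a^2(1/x_a-1)+\operatorname{Var}(v\cdot B)$ with $v_a=(g_a-\hat g_a)/x_a$, and the bound follows.

(b) Take $x=q$. Algorithm 1 audits exactly $\min(n,K'-C_n)$ of the arms $1,\dots,n$. This expression is affine in $C_n$ between consecutive integers. Its expectation is therefore $\min(n,K'-Q_n)$, which is at least $\sum_{a\le n}z_a$. Multiply by $f_n-f_{n+1}\ge0$, with $f_{N+1}=0$, and sum over $n$. ∎

Lemma 1 and Lemma 2(a), with $\hat g=g$, prove (1). They also show that Algorithm 1 is unbiased and meets its targets.

## Appendix B: The Price of Separation

**Lemma 3.** *If $p\in\mathcal P$, $\sum_ap_a\le K$ and $\alpha\ge0$, then*

$$
\sum_a\max(q_a,\alpha p_a)\le\frac K2\Big(\epsilon+\alpha+\sqrt{\epsilon-2\alpha\epsilon+\alpha^2}\Big).
$$

*Proof.* The constraints defining $\mathcal P$ are linear in the reciprocals $1/p_a$. So the vector defined by $1/q_a(t)=(1-t)/q_a+t/p_a$ lies in $\mathcal P$ for $t\in[0,1]$. By minimality of $q$, the derivative of $\sum_aq_a(t)$ at $0$ is nonnegative. That is,

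$$
\sum_a q_a^2/p_a\le\sum_aq_a=\epsilon K.\tag{3}
$$

By Cauchy–Schwarz and (3),

$$
\Big(\sum_a|q_a-\alpha p_a|\Big)^2\le K\sum_a\frac{(q_a-\alpha p_a)^2}{p_a}\le K^2(\epsilon-2\alpha\epsilon+\alpha^2).
$$

Now use $2\max(x,y)=x+y+|x-y|$. ∎

**Proof of Theorem 1.** Let $p$ attain (1). For $\alpha=1-\epsilon/4$,

$$
\epsilon-2\alpha\epsilon+\alpha^2=(1-3\epsilon/4)^2,\tag{4}
$$

so the bound in Lemma 3 equals $K$. For $\alpha=1$ it equals $\beta K$. Applying Lemma 2(b) to $z=\max(q,\alpha p)$ proves both inequalities. The maximum of $\beta$ is $9/8$, attained at $\epsilon=3/4$.

For sharpness, fix $K$ and $\epsilon,\theta\in(0,1)$, and let $N\to\infty$. Take unit variances and $V=N^2/(\epsilon K)-N$, so that $q_a=\epsilon K/N$. Give the first $\lfloor\theta N\rfloor$ arms mean reward $1$ and the others mean reward $0$. A vanishing perturbation removes the ties without changing any limit below.

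An integrated policy can spread $sK$ expected audits uniformly over the first group and $(1-s)K$ over the second. In the limit, its variance constraint becomes

$$
\frac{\theta^2}s+\frac{(1-\theta)^2}{1-s}\le\frac1\epsilon.\tag{5}
$$

The left side is strictly increasing for $s>\theta$. Hence, if $s>\theta$ gives equality, every slightly smaller value is feasible for large $N$, and $R^*(K)\ge sK-o(1)$.

Now consider a separated system with a fixed budget $K'$, a uniform research rate $q'$, and any unbiased estimator meeting the target. Its greedy audits lie among the first $K'$ arms, so all other arms have inclusion probability $q'$. Lemma 1 gives $(N-K')(1/q'-1)\le V$, and thus $Nq'\ge\epsilon K-o(1)$. Subtracting the research audits in the second group, its reward is at most

$$
K'-\epsilon(1-\theta)K+o(1).\tag{6}
$$

For the first constant, choose $\theta=2(1-\epsilon)/(4-3\epsilon)$ and $s=2\theta$. These give equality in (5), and

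$$
1-\epsilon(1-\theta)=\frac{(4-\epsilon)(1-\epsilon)}{4-3\epsilon}=\Big(1-\frac\epsilon4\Big)s .
$$

So (6) with $K'=K$ is at most $(1-\epsilon/4)R^*(K)+o(1)$.

For the second, choose $\theta=1/2$ and $s=(1+\sqrt{1-\epsilon})/2$, which also give equality in (5). By (6), matching $R^*(K)$ for all large $N$ requires $K'\ge(s+\epsilon/2)K=\beta K$. Since $K$ is arbitrary, no smaller factor suffices. ∎

**Variance at equal reward.** In the same family, take $\theta=1-\epsilon$ with $\epsilon\le1/2$, $\epsilon N$ an integer, and $N$ large. Algorithm 1 earns $(1-\epsilon^2)K$ and has $\sum_a1/q_a=N^2/(\epsilon K)$. The integrated design with $s=1-\epsilon^2$ earns the same and has $\sum_a1/p_a\le2N^2/K$. Its variance is smaller by a factor of at least $1/(2\epsilon)$.

## Appendix C: The Number of Bins

We prove Theorem 2. Normalize the variances to $1$. The constraints in (1) become $\sum_ap_a\le K$ and $\sum_a1/p_a\le V+N$. Replacing $p$ by its average on each bin preserves both, by convexity.

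### C.1 The optimal design

Let $p$ be optimal and put $U=\{a:p_a<1\}$. We only modify $p$ on $U$, which we may assume is nonempty. If $m=K$, the only feasible vector is uniform and one bin suffices.

Otherwise Slater's condition holds, so there are multipliers $\nu,\lambda\ge0$ with $f_a=\nu-\lambda/p_a^2$ on $U$. If $\lambda=0$, then $f$ is constant on $U$ and one bin again suffices. If $\lambda>0$, then $f\ge0$ implies $\nu>\lambda$. Rescale $f$ so that $\nu=1$, and write $p_0=\sqrt\lambda=\cos\phi^*$ with $\phi^*\in(0,\pi/2)$. For $a\in U$,

$$
f_a=\sin^2\phi_a,\qquad p_a=p_0\sec\phi_a,\qquad 0\le\phi_a<\phi^*.\tag{7}
$$

Put $s_a=\cos\phi_a$ and $M_a=f_ap_a$, and let $M(A)=\sum_{a\in A}M_a$. Note that $M(U)\le R^*(K)$.

**Lemma 4.** *If the angles in a bin $A\subseteq U$ lie in an interval of length $\delta$, averaging $p$ over $A$ loses at most $\delta^2M(A)$ in reward.*

*Proof.* With $\omega=p_0(s_a+s_b)/(s_as_b)$, direct calculation gives

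$$
(f_a-f_b)(p_a-p_b)=\omega(s_a-s_b)^2,\qquad M_a+M_b=\omega(1-s_as_b).
$$

We also have $1-s_as_b=\sin^2\frac{\phi_a+\phi_b}2+\sin^2\frac{\phi_a-\phi_b}2$. Hence

$$
(s_a-s_b)^2=4\sin^2\tfrac{\phi_a+\phi_b}2\,\sin^2\tfrac{\phi_a-\phi_b}2\le\delta^2(1-s_as_b).
$$

The loss is $|A|^{-1}\sum_{a<b}(f_a-f_b)(p_a-p_b)$, summed over pairs in $A$. This is at most $\delta^2|A|^{-1}\sum_{a<b}(M_a+M_b)\le\delta^2M(A)$. ∎

Dividing $[0,\pi/2]$ into $H$ equal intervals proves $\Lambda(H)\le\pi^2/(4H^2)$.

### C.2 The sharp upper bound

Averaging leaves slack in the variance constraint. To obtain the sharp constant, we convert this slack back into reward.

Fix $\eta\in(0,\pi/8)$. Implied constants in this subsection depend only on $\eta$, and $\delta$ is sufficiently small in terms of $\eta$. We construct a feasible design with at most $(\pi/2+24\eta)/\delta+O(1)$ bins and loss at most

$$
(1+O(\sqrt\delta))\,\frac{\delta^2}{12}\,M(U).\tag{8}
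$$

Taking $\delta=(\pi/2+25\eta)/H$, and letting $H\to\infty$ and then $\eta\to0$, will give $\limsup H^2\Lambda(H)\le\pi^2/48$.

Let $C=\{a\in U:\eta\le\phi_a\le\phi^*-\eta\}$. The angles of $U\setminus C$ lie in two intervals of length $\eta$. Average there on bins of width at most $\delta/4$. This uses at most $8\eta/\delta+2$ bins and, by Lemma 4, loses at most $\delta^2M(U\setminus C)/16$. It remains to treat $C$.

*Case 1: some interval of length $2\eta$ contains all but at most $1/32$ of $M(C)$.* Average on bins of width at most $\delta/8$ inside this interval and at most $\delta$ outside it. This uses at most $(\pi/2+16\eta)/\delta+O(1)$ bins. The loss is at most $(\frac1{64}+\frac1{32})\delta^2M(C)\le\delta^2M(C)/12$.

*Case 2: there is no such interval.* All sums below are over $C$. Put $n=|C|$ and $u_a=\sec\phi_a\in[1,1/\sin\eta]$, so that $f_a=1-u_a^{-2}$. Let $u_C$ be the mean of the $u_a$.

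The ratios $M_a/p_0$ lie in $[\sin^2\eta,1/\sin\eta]$. Thus, for each $a$, at least a constant fraction of the arms $b\in C$ satisfy $|\phi_a-\phi_b|>\eta$. Consequently

$$
G:=\sum_af_a(u_a-u_C)=\frac1n\sum_{a<b}(f_a-f_b)(u_a-u_b)=\Omega(n).\tag{9}
$$

Bin the angles by a grid of width $\delta$, and let $\psi_a$ be the center of the cell containing $\phi_a$. Under a uniformly random shift of the grid, $\mathbb E(\phi_a-\psi_a)^2=\delta^2/12$. Fix a shift for which $\sum_aM_a(\phi_a-\psi_a)^2\le\delta^2M(C)/12$.

Let $\bar u_a$ be the mean of $u$ on the bin of $a$. Within a bin, $u$ is constant up to a factor $1+O(\delta)$, and the bin mean has no larger squared error than $\sec\psi_a$. Also, $(\sec'\phi_a)^2/u_a^3=M_a/p_0$. These facts give

$$
E:=\sum_a\frac{(u_a-\bar u_a)^2}{u_a^3}\le(1+O(\delta))\frac{\delta^2M(C)}{12p_0}=O(\delta^2n).\tag{10}
$$

Because $u-\bar u$ sums to zero on each bin,

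$$
\sum_a\Big(\frac1{u_a}-\frac1{\bar u_a}\Big)=\sum_a\frac{(u_a-\bar u_a)^2}{u_a\bar u_a^2}=(1+O(\delta))E,\tag{11}
$$

$$
\sum_af_a(u_a-\bar u_a)=\sum_a(\bar u_a^{-2}-u_a^{-2})(u_a-\bar u_a)=(2+O(\delta))E.\tag{12}
$$

We assign arm $a$ the probability $p_0v_a$, where

$$
v_a=\bar u_a+t(\bar u_a-u_C),\qquad t=(1-\sqrt\delta)E/G=O(\delta^2).
$$

This is constant on bins and preserves the budget. On $C$ we have $p_a\le\cos\phi^*/\cos(\phi^*-\eta)\le\cos\eta$, so $0<p_0v_a<1$ for small $\delta$.

To check the variance, note that $G=-\sum_a(u_a-u_C)/u_a^2$ and $\bar u_a=u_a+O(\delta)$. Taylor expansion and (9) yield

$$
\sum_a\Big(\frac1{v_a}-\frac1{\bar u_a}\Big)=tG+O(t\delta n+t^2n)=(1-\sqrt\delta)(1+O(\delta))E .
$$

For small $\delta$ this is at most the slack (11), so the design is feasible. Similarly,

$$
\sum_af_a(v_a-\bar u_a)=tG+O(t\delta n)=(1+O(\sqrt\delta))E .
$$

Subtracting this from (12), the net loss on $C$ is $(1+O(\sqrt\delta))p_0E$. Together with (10), this proves (8).

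### C.3 The lower bound

Fix $\eta\in(0,\pi/8)$ and put $L=\pi/2-2\eta$. Choose $N$ angles whose empirical distribution converges, as $N\to\infty$, to the density on $[\eta,\pi/2-\eta]$ proportional to $\cos\phi/\sin^2\phi$. Fix $K$ and define $f$ and $p$ by (7), choosing $p_0$ so that $\sum_ap_a=K$. For large $N$, all $p_a<1$. Set $V=\sum_a1/p_a-N$. The distribution of the angles weighted by $M_a$ converges to the uniform distribution on $[\eta,\pi/2-\eta]$.

Let $z$ be any feasible vector and write $c_a=p_0/z_a$. Feasibility says that $\sum_a1/c_a\le\sum_a1/s_a$ and $\sum_ac_a\le\sum_as_a$. Using these in turn, with $f_a=1-s_a^2$,

$$
f\cdot p-f\cdot z\ \ge\ p_0\sum_a\Big(\frac{s_a^2}{c_a}-s_a\Big)\ \ge\ p_0\sum_a\frac{(s_a-c_a)^2}{c_a}.\tag{13}
$$

In particular, $p$ is optimal and $R^*(K)=\sum_aM_a$.

Suppose that $z$ comes from an $H$-bin policy. Then $\psi_a=\arccos\min(c_a,1)$ takes values in a set $\Psi$ of at most $H+1$ points. Let $\ell=L/(2H+2)$, with $H$ large enough that $\ell\le\eta/2$. We claim that

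$$
p_0\frac{(s_a-c_a)^2}{c_a}\ge(1-O(\ell))\,M_a\min(|\phi_a-\psi_a|,\ell)^2,\tag{14}
$$

with an implied constant depending only on $\eta$. For $|\phi_a-\psi_a|\le\ell$, this follows from the mean value theorem and $M_a=p_0\sin^2\phi_a/s_a$. It extends to all other $c_a$ because $(s_a-c)^2/c$ increases as $c$ moves away from $s_a$.

The functions $\phi\mapsto\min(\operatorname{dist}(\phi,\Psi),\ell)^2$ are uniformly bounded and uniformly Lipschitz. Their $M$-weighted averages therefore converge, uniformly in $\Psi$, to their averages under the uniform distribution. Under that distribution, $\Pr(\operatorname{dist}(\phi,\Psi)>x)\ge1-x/\ell$. Each limiting average is thus at least

$$
\int_0^\ell2x(1-x/\ell)\,dx=\frac{\ell^2}3 .
$$

By (13) and (14), $\Lambda(H)\ge(1-O(1/H))L^2/(12(H+1)^2)$. Letting $H\to\infty$ and then $\eta\to0$ completes the proof of Theorem 2. ∎

## Appendix D: Biased Estimators and Learned Models

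**Proof of Theorem 3.** The last assertion of the theorem is Lemma 2(a). For the reward bound, the optimality conditions for $q$ give $q_a=\min(1,\sigma_a/\kappa)$ for some $\kappa>0$, with

$$
V=\kappa^2\sum_aq_a(1-q_a)\le\kappa^2m .
$$

Let $p$ be the competing policy's inclusion probabilities. They do not change when the means are shifted, since the batch is chosen in advance. Put $\alpha=1-\epsilon/4$ and $\gamma=1-3\epsilon/4\ge1/4$. Define $k_a=\alpha+\gamma$ if $q_a\ge\alpha p_a$, and $k_a=\alpha-\gamma$ otherwise. Let $h_a=\kappa(k_a-q_a)$, so that $|h_a|\le2\kappa$.

Shift the mean of arm $a$ by $t\sigma_ah_a$, where $|t|\le t_0=\rho/(2\kappa)$. Let $D=\hat Y-Y$. The bias $b(t)=\mathbb E_tD$ is smooth, as it is the expectation of a square-integrable statistic in a Gaussian location family. It satisfies $|b(\pm t_0)|\le\sqrt V$. By the mean value theorem, some $t\in(-t_0,t_0)$ has

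$$
|b'(t)|\le\sqrt V/t_0\le2\kappa^2\sqrt m/\rho .
$$

Work at this $t$, and let $\xi_a$ be the standardized residuals. Then $b'(t)=\mathbb E_t[D\sum_ah_a\xi_a]$. Set

$$
Z=\sum_ah_a\xi_a-\sum_a(h_a+\sigma_a)(1-I_a)\xi_a .
$$

Identity (2) did not use unbiasedness. Together with independence, it gives

$$
\mathbb E_t[DZ]=b'(t)+\sum_a(h_a+\sigma_a)\sigma_a(1-p_a),\qquad
\mathbb E_tZ^2=\sum_a\big(h_a^2p_a+\sigma_a^2(1-p_a)\big).
$$

Since $V\ge\mathbb E_tD^2\ge2\mathbb E_t[DZ]-\mathbb E_tZ^2$,

$$
V\ge2b'(t)+\sum_a\big[(\sigma_a^2+2h_a\sigma_a)(1-p_a)-h_a^2p_a\big].
$$

If $q_a<1$, then $\sigma_a=\kappa q_a$ and the summand equals $\kappa^2(2k_aq_a-q_a^2-p_ak_a^2)$. If $q_a=1$, then $k_a=2-\epsilon\ge1$, so $h_a\ge0$. As $\sigma_a\ge\kappa$ in this case, the summand is at least the same expression. Substituting the formula for $V$ gives

$$
\sum_a(2k_aq_a-p_ak_a^2-q_a)\le4\sqrt m/\rho .
$$

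By the choice of $k_a$, each term on the left equals $2\gamma|q_a-\alpha p_a|+(2\alpha-1)q_a-(\alpha^2+\gamma^2)p_a$. Using $\sum_ap_a\le K$ and (4), we obtain

$$
\sum_a|q_a-\alpha p_a|\le\gamma K+\frac{2\sqrt m}{\rho\gamma}.
$$

Hence $\sum_a\max(q_a,\alpha p_a)\le K+\sqrt m/(\rho\gamma)\le K+4\sqrt m/\rho$. Lemma 2(b) finishes the proof. ∎

**Proof of Corollary 4.** Unbiasedness and the variance target follow from Lemma 2(a) and the lower bound on $\hat\sigma_a$.

Let $\hat{\mathcal P}$ be the feasible set defined by $\hat\sigma$. For $p\in\mathcal P$, put $p'=\min(1,(1+\eta)p)$. Then $(1+\eta)(1/p_a'-1)\le1/p_a-1$, so $p'\in\hat{\mathcal P}$. Applied to $q$, this shows that the learned research design has size at most $(1+\eta)m$. Its share of $K'$ is therefore at most $\epsilon$.

Now let $p$ attain (1). We have $p'\ge p$ and $\sum_ap_a'\le K'$. By Theorem 1 for the instance $(\hat f,\hat\sigma)$, the algorithm's predicted reward is at least

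$$
(1-\epsilon/4)\,\hat f\cdot p'\ \ge\ (1-\epsilon/4)R^*(K)-K\Delta .
$$

Its true expected reward differs from its predicted reward by at most $K'\Delta$. ∎
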